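# A short proof of correctness for the network exterior point Simplex algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Network Exterior Point Simplex Algorithm (NEPSA) of Paparrizos, Samaras and Sifaleras solves non degenerate uncapacitated minimum cost flow problems, starting from a feasible tree. This paper gives a short and self-contained proof of that result. The main observation is that the rays associated with two consecutive trees pass through a common feasible flow. This replaces the arc-by-arc case analysis of the original proof. Two further short arguments remove the non degeneracy assumption: the answer of the algorithm is correct whenever it stops, and it always stops if ties are broken by minimum index.

*Key words:* Minimum Cost Network Flow Problem, Simplex Algorithm, Exterior Point Algorithm, Degeneracy.
*MSC:* 90C27, 90C35, 90C49

## 1 Introduction

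The Minimum Cost Network Flow Problem (MCNFP) is one of the basic models of Network Optimization. The primal network simplex method solves it by moving between feasible spanning trees. Exterior point methods may also visit infeasible trees, so their correctness proofs must explain why feasibility is eventually recovered.

Paparrizos introduced such methods for the assignment problem [5] and for linear programming [6]. The method of [6] starts from a dual feasible basis and comes with anti-cycling rules. Anstreicher and Terlaky [1] gave a related method, in which a nonnegative reduced cost never becomes negative. Primal and primal-dual exterior point algorithms for linear programs appear in [9] and [10], and surveys in [8] and [11]. Paparrizos, Samaras and Sifaleras [7] developed the network version, NEPSA. A dual counterpart is analysed in [4].

The main result of [7], spread over its Theorems 1–8, is the correctness of NEPSA:

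> *Let NEPSA start from a feasible tree of a non degenerate uncapacitated MCNFP. Then its auxiliary flow is always feasible, and the cost of its basic flow strictly decreases at each pivot. After finitely many pivots it either returns an optimal flow or correctly declares the problem unbounded.*

The proof in [7] follows individual arcs through a pivot. Its central step, Theorem 5 there, passes repeatedly through a table of five update cases and manipulates inequalities between ratios. One more case study is left to the reader. The signs of the reduced costs and unboundedness have case analyses of their own.

The proof given here does not compute the new flow or the new direction on any individual tree arc. Each iteration has a ray of flows $x+td$, $t\ge0$, and the algorithm moves to its last feasible point $y$. A flow is determined by its values outside a spanning tree, and this shows at once that the next ray also passes through $y$. Hence every ray meets the feasible region. When $d$ becomes zero the ray is a single point, so the basic flow is feasible.

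The ingredients have precedents. That adjacent bases describe the same solution at a breakpoint is the basic idea of parametric linear programming [3,11]. Primal-dual exterior point methods [10] define their direction as the difference between a feasible point and a basic one. Relation 9 of [7] proposes a similar update as an alternative implementation. It is said there, without proof, to leave the ratio tests unaffected, and it is not used in the proofs. The update of the reduced costs along a cut is standard, and our anti-cycling argument adapts that of Bland [2]. The contribution is to derive the correctness of NEPSA directly from the breakpoint identity, and to settle the cycling question that [7] leaves open for its implementation. Our detailed comparison is with [7], the only proof for NEPSA known to us. We have not made a line-by-line comparison with the proofs for general linear programs.

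Section 2 fixes the notation. Section 3 describes the algorithm and derives the update identities, and Section 4 proves the result above. Section 5, on which that proof does not depend, treats ties and degeneracy. Section 6 concludes.

## 2 Notations and definitions

Let $G=(N,A)$ be a connected directed network with arc costs $c$ and node supplies $b$, where $\sum_i b_i=0$. A *flow* is a vector $z\in\mathbb R^A$, of arbitrary signs, such that

$$\sum_{j:(i,j)\in A}z_{ij}-\sum_{j:(j,i)\in A}z_{ji}=b_i\qquad(i\in N).$$

It is *feasible* if $z\ge0$. The uncapacitated MCNFP asks for a feasible flow minimizing $c\cdot z$. A *circulation* satisfies the same equations with $b=0$. Arcs will often be denoted by single letters. We use two elementary facts.

**(F1)** Arbitrary values on the arcs outside a spanning tree extend to exactly one flow, and to exactly one circulation. To see this, solve the equations by removing the leaves of the tree one at a time.

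**(F2)** If $z$ is a circulation and $w\in\mathbb R^N$, then $\sum_{(i,j)\in A}(w_i-w_j)z_{ij}=0$. Indeed, the coefficient of each $w_i$ is zero.

The *basic flow* $x$ of a spanning tree $T$ is the flow that vanishes outside $T$. The tree is *feasible* if $x\ge0$. Its *reduced costs* form the unique vector $s$ of the form $s_{ij}=c_{ij}-w_i+w_j$ that vanishes on $T$. Thus $s\cdot x=0$.

Deleting an arc $r$ splits $T$ into a subtree $T^+$, containing the tail of $r$, and a subtree $T^-$. Let $u$ be the indicator vector of the nodes of $T^+$. The *cut vector* of $r$ is given by $\rho_{ij}=u_i-u_j$. It equals $1$ on arcs from $T^+$ to $T^-$, $-1$ on arcs from $T^-$ to $T^+$, and $0$ elsewhere. In particular $\rho_r=1$, and $\rho=0$ on $T\setminus\{r\}$. (For $r=(k,l)$, the number $\rho_{ij}$ is written $h_{ij}(k,l)$ in [7].) By (F2),

$$c\cdot z=s\cdot z\quad\text{and}\quad\rho\cdot z=0\qquad\text{for every circulation }z.\tag{1}$$

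The problem is *non degenerate* if every tree $T$ visited by the algorithm has $x_e\ne0$ for all $e\in T$ and $s_e\ne0$ for all $e\notin T$. This is assumed only where stated.

## 3 Description of NEPSA algorithm

### *3.1 Analytic Description*

NEPSA maintains a partition $A=T\cup P\cup Q$ in which $T$ is a spanning tree. Initially $T$ is feasible, $P$ consists of the arcs with $s_e<0$, and $Q$ consists of the remaining nontree arcs. Each arc of $P$ receives a fixed weight $\lambda_e>0$. The proofs in [7] take $\lambda_e=1$.

At every iteration, $x$ and $s$ are the basic flow and the reduced costs of $T$. The *direction* $d$ is the circulation with

$$d=\lambda\ \text{ on }P,\qquad d=0\ \text{ on }Q.$$

If $P=\emptyset$, the algorithm returns $x$. If $P\neq\emptyset$ and $d\ge0$, it declares the problem unbounded. Otherwise it chooses a leaving arc $r$ attaining the minimum

$$\alpha=\min\left\{\frac{x_e}{-d_e}: e\in T,\ d_e<0\right\}\tag{2}$$

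and forms the auxiliary flow $y=x+\alpha d$. Note that $y_r=0$. With $\rho$ the cut vector of $r$, and $\min\emptyset=+\infty$, it computes

$$\theta_1=\min\{-s_e:e\in P,\ \rho_e=1\},\qquad\theta_2=\min\{s_e:e\in Q,\ \rho_e=-1\}.\tag{3}$$

If $\theta_1\le\theta_2$, the entering arc $g$ is an arc attaining $\theta_1$ (*type A* pivot). Otherwise it is an arc attaining $\theta_2$ (*type B* pivot). We write $\theta=\min\{\theta_1,\theta_2\}$, and mark quantities of the next iteration with a prime. The new partition is

$$T'=(T\setminus\{r\})\cup\{g\},\qquad P'=P\setminus\{g\},\qquad Q'=(Q\setminus\{g\})\cup\{r\}.\tag{4}$$

The pivot is always defined. Indeed, $\rho\cdot d=0$ reads

$$\sum_{e\in P}\lambda_e\rho_e=-d_r>0,\tag{5}$$

so $\theta_1$ is finite. Since $g$ joins $T^+$ and $T^-$, the set $T'$ is a spanning tree.

### *3.2 Pseudo Code*

```
Input: G, b, c and a feasible tree T
P := nontree arcs with s < 0;  Q := the other nontree arcs
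loop
    compute x, s, d for the partition (T, P, Q)
    if P is empty, return x
    if d ≥ 0, return "unbounded"
    choose r by (2) and set y := x + αd
    choose g by (3), taking type A when θ1 ≤ θ2
    update (T, P, Q) by (4)
```

### *3.3 Variables Updates*

The following identities hold for pivots of both types.

*Flows.* The flow $y$ equals $\alpha\lambda$ on $P$ and vanishes on $Q\cup\{r\}$. Since $P'\subseteq P$ and $Q'\subseteq Q\cup\{r\}$, it agrees with the flow $x'+\alpha d'$ outside $T'$. By (F1),

$$\boxed{\,x'+\alpha d'=y=x+\alpha d.\,}\tag{6}$$

*Reduced costs.* Replacing $w$ by $w-\theta u$ turns $s$ into $s+\theta\rho$. This vector vanishes on $T\setminus\{r\}$, and also on $g$ by the choice of $g$. Hence

$$s'=s+\theta\rho.\tag{7}$$

## 4 Proofs of correctness

The first two theorems give the invariants of the algorithm. Finiteness, unboundedness and optimality then follow in turn.

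**Theorem 1** *At every iteration, $s\le0$ on $P$ and $s\ge0$ on $Q$. In particular, if the problem is non degenerate, then $s<0$ on $P$.*

**Proof** The claim holds initially. If it holds before a pivot, then $\theta\ge0$. By (7), the reduced cost of an arc $e\in P$ can rise only if $\rho_e=1$, and then $s'_e\le s_e+\theta_1\le0$. That of an arc $e\in Q$ can fall only if $\rho_e=-1$, and then $s'_e\ge s_e-\theta_2\ge0$. Finally, $s'_r=\theta\ge0$. □

Let $\tau$ denote the value of $\alpha$ at the preceding pivot, with $\tau=0$ at the first iteration.

**Theorem 2** *At every iteration, $\tau\ge0$ and $x+\tau d\ge0$. At every pivot, $\alpha\ge\tau$ and $y$ is feasible.*

**Proof** The first claim holds initially, because the starting tree is feasible. Suppose it holds before a pivot. Then every ratio in (2) is at least $\tau$, so $\alpha\ge\tau\ge0$. If $d_e<0$, then $y_e\ge0$ by (2). If $d_e\ge0$, then $y_e\ge x_e+\tau d_e\ge0$. Thus $y\ge0$, and (6) gives the first claim for the next iteration. □

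**Theorem 3** *If the problem is non degenerate, then $c\cdot x$ strictly decreases at each pivot, and the number of pivots is finite.*

**Proof** Apply (1), for the tree $T'$, to the circulation $x-x'$. Together with (7), this gives

$$c\cdot x-c\cdot x'=s'\cdot x=(s+\theta\rho)\cdot x=\theta x_r.$$

By Theorems 1 and 2, $\theta=|s_g|$ and $x_r=-\alpha d_r\ge0$. Both numbers are nonzero by non degeneracy. So the cost strictly decreases, and none of the finitely many trees is visited twice. □

**Theorem 4** *If the problem is non degenerate and an iteration has $P\ne\emptyset$ and $d\ge0$, then the problem is unbounded.*

**Proof** By Theorem 2, the flow $x+td$ is feasible for all $t\ge\tau$. Its cost tends to $-\infty$, since (1) and Theorem 1 give $c\cdot d=\sum_{e\in P}\lambda_es_e<0$. □

**Theorem 5** *If an iteration has $P=\emptyset$, then $x$ is optimal.*

**Proof** Here $d=0$ by (F1), so $x\ge0$ by Theorem 2. Also $s\ge0$ by Theorem 1. Every feasible flow $z$ therefore satisfies $c\cdot(z-x)=s\cdot(z-x)=s\cdot z\ge0$. □

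This completes the proof of the result stated in the introduction.

## 5 Ties and degenerate problems

Non degeneracy was used for the unboundedness test and for finiteness. We now remove it from both. The algorithm still starts from a feasible tree.

**Theorem 6** *For any problem, and any choice among tied arcs in (2) and (3), if an iteration has $P\ne\emptyset$ and $d\ge0$, then the problem is unbounded.*

**Proof** As in Theorem 4, it suffices to show that $c\cdot d<0$. We prove by induction that *every nonzero circulation $z\ge0$ vanishing on $Q$ has negative cost*.

Initially, such a $z$ is positive on some arc of $P$ by (F1). Since $s<0$ on $P$, we get $c\cdot z=s\cdot z<0$.

After a pivot, let $z\ge0$ be a nonzero circulation vanishing on $Q'$. If it also vanishes on $Q$, the induction hypothesis applies. Otherwise $g\in Q$ and $z_g>0$, so the pivot is of type B and $\rho_g=-1$. Since $\rho\cdot z=0$, some arc $e$ has $z_e>0$ and $\rho_e=1$. This arc is in neither $Q'$ nor $T'$, so it lies in $P'=P$, and

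$$s'_e=s_e+\theta_2\le-\theta_1+\theta_2<0.$$

By Theorem 1, no term of $s'\cdot z$ is positive. Hence $c\cdot z=s'\cdot z<0$. □

The implementation in [7] numbers the arcs and, in each minimum of (2) and (3), selects the minimizing arc of smallest index. Whether this rule can cycle is left there to further experiments. Bland's argument [2] can be adapted to show that it cannot.

**Theorem 7** *With the minimum index rule, NEPSA stops after finitely many pivots, whether or not the problem is degenerate.*

**Proof** Otherwise some nonempty sequence of pivots returns to its starting partition. We consider only this sequence. The set $P$ never grows, so it is constant and all pivots are of type B. The value $\alpha$ never decreases, so it is constant, and by (6) so is $y$. By (7) and (5), each pivot adds $-\theta d_r\ge0$ to $\sum_{e\in P}\lambda_es_e$. Hence $\theta=0$ throughout, and $s$ is constant.

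Call an arc *moving* if it enters or leaves the tree during the sequence. A moving arc $e$ does both, so it lies sometimes in $Q$ and sometimes in $T$. Therefore $y_e=s_e=0$. It follows that $e$ attains the minimum (2) whenever $d_e<0$, and attains $\theta_2$ whenever $\rho_e=-1$.

Let $f$ be the moving arc of largest index. Let $\bar d$ be the direction at a pivot where $f$ leaves, and let $\rho$ be the cut vector at a pivot where $f$ enters. By the minimum index rule, both vectors are negative on $f$ and nonnegative on all other moving arcs. Thus $\rho_e\bar d_e\ge0$ for every moving arc. Any other arc outside $P$ either stays in $Q$, so that $\bar d_e=0$, or stays in $T$, so that $\rho_e=0$. Now (1) and (5) give the contradiction

$$0=\rho\cdot\bar d\ \ge\ \sum_{e\in P}\lambda_e\rho_e>0.\qquad\square$$

For completeness, we also recover the ratio inequality that forms Theorem 5 of [7].

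**Theorem 8** *If $x_e<0$ at a pivot, then $d_e>0$ and $x_e/(-d_e)\le\alpha$. The last inequality is strict if the problem is non degenerate and no tie ever occurs in (2).*

**Proof** Theorem 2 gives $d_e>0$ and $x_e/(-d_e)\le\tau\le\alpha$.

Since $x_r\ge0$, strictness follows if $y>0$ on $T\setminus\{r\}$ at every pivot. Consider the first pivot at which $y_e=0$ for some $e\in T\setminus\{r\}$. If $x_e>0$, then $e$ ties with $r$. So $x_e<0$ by non degeneracy, and this is not the first pivot. Moreover $\alpha=x_e/(-d_e)\le\tau$, so $\alpha=\tau$, and by (6) the preceding pivot had the same flow $y$. This flow vanishes on both $e$ and $r$. At least one of these two arcs belonged to the preceding tree and did not leave it, which contradicts the choice of the pivot. □

The inequality is stated as strict in [7], where ties are regarded as a form of degeneracy. Ties must indeed be excluded, as the following example shows. Take $b=(1,1,1,-3)$, unit weights, and the starting tree $(1,2),(2,3),(3,4)$ with zero costs. Add arcs $(2,1),(1,3),(2,4)$ with costs $1,-2,-4$. This problem is non degenerate in the sense of Section 2. The arcs $(1,2)$ and $(2,3)$ tie in (2). If $(1,2)$ leaves, then $(2,1)$ enters, and the next iteration has $x_{21}=-1$, $d_{21}=1$ and $\alpha=1$.

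## 6 Conclusions and future work

The correctness of NEPSA on non degenerate problems follows from the two identities (6) and (7). By Theorems 5, 6 and 7, NEPSA with the minimum index rule solves every uncapacitated MCNFP from any feasible starting tree. These arguments give no polynomial bound on the number of pivots, and they do not exclude stalling. Both questions are left for future work.
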